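# Distributed Maximization of Decomposable Submodular Functions Takes Θ(log n / log log n) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Many objectives in large-scale learning are sums of submodular functions whose terms are stored on different machines. Known constant-round algorithms assume that every machine can evaluate the whole sum, or that its own terms approximate it. We determine how many rounds are needed without these assumptions. There are $m$ machines, each holding a monotone submodular function on the same $n$ elements, and they wish to maximize the sum under a cardinality constraint. Messages and local computation are arbitrary. The ratio $1/m$ is trivial. We prove that, for every fixed $m\ge2$, any constant improvement over it requires $\Omega(\log n/\log\log n)$ rounds, even with quasi-polynomial communication. This is tight, since that many rounds suffice for $1-1/e-\varepsilon$. With many machines, every constant-round protocol with polynomial communication loses a factor polynomial in $n$, even when the terms are assigned to machines at random.

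## 1. Introduction

Selecting a small, representative subset of a large dataset is often modeled as submodular maximization. Mirzasoleiman, Karbasi, Sarkar and Krause (2016) asked whether this can be done on many machines with only a few rounds of synchronization, and proposed the two-round protocol GreeDi. If every machine can evaluate the objective, the answer is now known to be yes: random partitioning gives a constant ratio in two rounds, and $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ rounds.

The same authors pointed out that the objective often depends on the entire dataset, so that no single machine can evaluate it. They therefore considered *decomposable* objectives, which are sums of submodular terms spread over the machines. Their guarantee for this case needs geometric and sampling assumptions, and has an additive error. The same setting is now studied as federated submodular maximization.

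Can decomposable objectives be maximized in a few rounds in general? Lower bounds for value queries do not settle this. A machine knows its own function completely, and can send a core-set, a gradient, a sketch or a trained model. We show that no such message removes the need for many rounds. In particular:

- We prove that two machines need $\Omega(\log n/\log\log n)$ rounds to reach ratio $1/2+\varepsilon$ with quasi-polynomial communication. With a constant number of rounds they need $\exp(n^{\Omega(1)})$ bits. The same holds for ratio $1/m+\varepsilon$ with any fixed number $m$ of machines.
- We show that this number of rounds is optimal for every constant ratio strictly between $1/m$ and $1-1/e$.
- For many machines and fixed $r$, we show that $r$ rounds of polynomial communication lose a factor $n^{\Omega(1/(r\log 2r))}$, while a factor $n^{O(1/r)}$ is attainable.
- We extend the lower bounds to random partitions of the terms, to arbitrary oracles, and to streams.

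The lower bounds are the main contribution. They rest on a layered construction that stores a long pointer-chasing problem in submodular functions on a small ground set.

Section 2 discusses related work, and Section 3 defines the problem. Section 4 states the main results and explains the construction. Section 5 treats other models, and Section 6 concludes. All proofs are in the appendix.

## 2. Background and Related Work

### 2.1 Distributed Elements and Distributed Objectives

Most work following GreeDi distributes the elements and gives every machine an oracle for the objective. Barbosa et al. (2015) and Mirrokni and Zadimoghaddam (2015) obtain constant ratios in two rounds. Barbosa et al. (2016) obtain $1-1/e-\varepsilon$ in $O(1/\varepsilon)$ rounds. Assadi and Khanna (2018) prove round lower bounds for maximum coverage with distributed sets, and Feldman et al. (2020) study one-way protocols. These lower bounds concern messages too short to list a machine's elements.

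When the objective is distributed, it is natural to allow messages of length $n$ or more. Federated algorithms, for example, aggregate local steps of continuous greedy over many rounds (Rafiey, 2024; Tran et al., 2026). We allow any polynomial message length.

### 2.2 Adaptive Complexity

Balkanski and Singer (2018) show that a constant ratio requires $\Omega(\log n/\log\log n)$ rounds of value queries. Balkanski et al. (2019a) and Ene and Nguyen (2019) reach $1-1/e-\varepsilon$ in $O_\varepsilon(\log n)$ rounds. The algorithms carry over to our setting, but the lower bound does not. Its hard functions have short descriptions, which a machine could simply broadcast.

### 2.3 Sketches and Communication

Coverage functions have $(1+\varepsilon)$-approximate sketches of polynomial size (Badanidiyuru et al., 2012), so one round suffices for them. Balcan and Harvey (2018) show that general submodular functions have no such sketches. Their matroids are the building block of our construction.

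Our problem is also known as the combinatorial public projects problem. Dobzinski and Vondrák (2013) show that beating $7/8$ with two players, or $3/4$ with many, takes exponential communication. Those ratios are above the greedy guarantee, and the bounds do not concern rounds.

Round lower bounds for allocation problems were developed by Dobzinski et al. (2014), Alon et al. (2015) and Assadi (2017). The last is closest to our work. It proves an $\Omega(\log n/\log\log n)$ bound for auctions of $n$ items with polynomial communication, using many bidders whose valuations are XOS, a larger class than submodular. We need submodular functions, a single cardinality constraint, and as few as two machines. Our information-theoretic argument follows the tradition of these papers and of pointer chasing (Nisan and Wigderson, 1993).

## 3. Decomposable Submodular Maximization

We first fix notation and the model, and then describe two naive protocols.

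### 3.1 Submodular Functions

Let $V$ be a ground set of $n$ elements. We write $f(A\mid S)=f(A\cup S)-f(S)$. Logarithms are in base two.

**Definition 1.** A function $f:2^V\to\mathbb R$ is *monotone submodular* if $f(e\mid S)\ge f(e\mid S')\ge0$ whenever $S\subseteq S'\subseteq V$ and $e\notin S'$.

All our functions satisfy $f(\emptyset)=0$ and take rational values with $\mathrm{poly}(n)$ bits.

### 3.2 The Distributed Problem

Machine $j\in[m]$ holds a monotone submodular function $f_j$ on $V$. The set $V$ and a budget $k$ are public. Let
$$f=\frac1m\sum_{j=1}^m f_j,\qquad \mathrm{OPT}=\max_{|S|\le k}f(S).$$

**Definition 2.** In each round of an *$r$-round, $B$-bit protocol*, all machines simultaneously broadcast a message. A message may depend in any way on the sender's function, the earlier messages and a shared random string. Message lengths are fixed in advance and total at most $B$, where $B\ge2$. After round $r$, a set $S$ with $|S|\le k$ is computed from the messages and the random string. The protocol has *ratio* $\rho$ if $\mathbb E f(S)\ge\rho\,\mathrm{OPT}$ for every $k$ and every input.

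A coordinator with no input can be simulated in this model. Letting one of the machines choose the output costs one more round.

### 3.3 Naive Approaches

In one round, each machine can announce an optimal set for its own function, together with its value. The set with the largest announced value has ratio $1/m$, because $\mathrm{OPT}\le\max_j\max_{|S|\le k}f_j(S)$.

At the other extreme, the machines can run the greedy algorithm by broadcasting all marginal values at every step. This has ratio $1-1/e$ (Nemhauser et al., 1978), but takes $k$ rounds.

## 4. The Round Complexity of Decomposable Maximization

We first settle the case of a fixed number of machines, then turn to many machines, and finally describe the construction behind both lower bounds.

### 4.1 Beating the Trivial Ratio Requires Many Rounds

Our main result says that the first naive protocol is essentially optimal until the number of rounds is nearly logarithmic.

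**Theorem 3.** *Let $m\ge2$, $r\ge1$ and $0<\varepsilon<1$. Every $r$-round, $B$-bit protocol with ratio greater than $1/m+\varepsilon$ satisfies*
$$\log B\ \ge\ \frac{\varepsilon^3}{5000\,m\,r^3}\; n^{\frac{1}{2m(r+1)}}.$$

For fixed $m$, $\varepsilon$ and $r$, this gives $B\ge\exp(n^{\Omega(1)})$. For fixed $m$ and $\varepsilon$, and $\log B\le(\log n)^{O(1)}$, it gives $r=\Omega(\log n/\log\log n)$.

The theorem does not depend on exponentially large datasets. The inputs that defeat $B$-bit protocols can be described in $B\cdot\mathrm{poly}(n)$ bits.

### 4.2 A Matching Protocol

To show that Theorem 3 is tight, we give a protocol that exchanges only function values. It combines three known techniques: decreasing thresholds (Kumar et al., 2013), random sequences (Balkanski et al., 2019b), and reweighting in the style of Clarkson (1995). Its main step is Algorithm 1, which extends a set $S$ by elements of marginal value at least $\tau>0$.

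> **Algorithm 1:** Collect$(S,\tau,s,t,\lambda)$
>
> Start with an empty list $A$ and weights $w(e)=1$ for all $e\in V$. Repeat the following for $t$ rounds, then return $A$.
>
> 1. Draw $e_1,\dots,e_s$ independently, with probabilities proportional to $w$. Set $U_l=S\cup A\cup\{e_1,\dots,e_l\}$ for $0\le l\le s$.
> 2. Each machine broadcasts its values on all sets $U_l$ and all sets $U_s\cup\{e\}$.
> 3. Append to $A$, in order, every $e_l$ with $f(e_l\mid U_{l-1})\ge\tau$.
> 4. *Penalize* every $e$ with $f(e\mid U_s)<\tau$, by multiplying $w(e)$ by $\lambda$.

**Theorem 4.** *With $\mathrm{poly}(n)$ bits per machine per round:*

*(a) for every fixed $\varepsilon>0$, ratio $1-1/e-\varepsilon$ is attainable in $O(\log n/\log\log n)$ rounds;*

*(b) for every $t\ge1$, ratio $\Omega(\min\{1,\,t\,n^{-2/t}\})$ is attainable in $t+2$ rounds.*

Theorems 3 and 4 together determine the round complexity.

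**Corollary 5.** *Fix $m\ge2$ and $\rho$ with $1/m<\rho<1-1/e$. With polynomial communication, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for ratio $\rho$.*

### 4.3 Performance with Many Machines

The exponent in Theorem 3 weakens as $m$ grows. The exponent in the next bound does not depend on $m$.

**Theorem 6.** *For every $c_0\ge1$ there is a constant $C$ such that every $r$-round protocol on $m$ machines with $B\le n^{c_0}$ has ratio at most*
$$C\log(2r)\left(\frac1m+r\,n^{-\frac{1}{C\,r\log(2r)}}\right).$$

Thus a constant number of rounds loses a factor $\Omega(\min\{m,n^{\Omega(1)}\})$. By Theorem 4(b), the exponent of $n$ is optimal up to a factor $O(\log 2r)$.

### 4.4 Hard Instances from Sharing Systems

Both lower bounds come from a structure that splits a secret set among the machines.

**Definition 7.** An *$(m,D,\delta,K)$-sharing system* consists of:

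- finite sets of *letters* $Z$, *pointers* $\mathcal P$, *sites* $X$ and *symbols* $\Sigma$, and an integer $d\ge1$;
- a set $O_p\subseteq Z$ for each pointer $p$;
- for each machine $j$, maps $\mathrm{site}_j:Z\to X$ and $\mathrm{sym}_j:Z\to\Sigma$, and a map $\mathrm{key}_j$ defined on $\mathcal P$.

We require four properties.

**(S1)** For all $p,j,x$, the *trace* $O_p\cap\mathrm{site}_j^{-1}(x)$ has exactly $d$ letters. They all have the same symbol under $\mathrm{sym}_j$, denoted $\mathrm{sh}_j(p)(x)$. The function $\mathrm{sh}_j(p):X\to\Sigma$ is machine $j$'s *share* of $p$.

**(S2)** If $z\notin O_p$, then $\mathrm{sym}_j(z)=\mathrm{sh}_j(p)(\mathrm{site}_j(z))$ for at most $D$ machines $j$.

**(S3)** Suppose $\mathrm{sh}_j(p)(x)=\mathrm{sh}_j(p')(x)$. Then the two traces at $x$ are equal if $\mathrm{key}_j(p)=\mathrm{key}_j(p')$, and have at most $\delta d$ common letters otherwise.

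**(S4)** For uniform $p$, each letter lies in $O_p$ with probability at most $\delta$. Conditioned on any value of $\mathrm{sh}_j(p)$, no value of $\mathrm{key}_j(p)$ has probability above $1/K$.

**Theorem 8.** *Let $a,r\ge1$ be integers. Suppose there is an $(m,D,\delta,K)$-sharing system with*
$$\delta\le\frac1{4a^3r^2},\qquad K\ge a^2rB(5m)^{2r},\qquad |Z|^{r+1}\le n.$$
*Then every $r$-round, $B$-bit protocol has ratio at most $D/m+4/a$.*

The idea is as follows. Elements are words of $r+1$ letters, and the optimum is $O_{p_1}\times\dots\times O_{p_{r+1}}$ for hidden pointers $p_i$. Machine $j$ holds its share of $p_{i+1}$ in a large table, at position $\mathrm{key}_j(p_i)$. Its own share of $p_i$ does not reveal this position, so the machines learn only one pointer per round.

A word should be nearly worthless to machine $j$ if its first wrong letter contradicts $j$'s share. Since the machine does not know which table entry is in use, its function must enforce this for all entries at once.

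A Balcan–Harvey matroid can store one table as a family of low-rank sets, provided that these sets overlap very little. Sets of words overlap too much, because one common prefix brings all of its continuations. We overcome this in two steps. First, we build the function in layers and truncate between them, so that a whole family of continuations counts as one element in the layer above. Second, we hash symbols into $a$ buckets, so that a low-rank set is at most $a$ times larger than the corresponding part of the optimum. Each additional round then multiplies the size of the ground set by only $|Z|$.

## 5. Random Partitions and Other Models

Mirzasoleiman et al. (2016) consider objectives with $n$ terms, each assigned independently to a uniformly random machine. Random assignment of *elements* is enough to give GreeDi a constant ratio. Random assignment of *terms* does not have this effect for any protocol.

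**Corollary 9.** *Suppose that $n$ monotone submodular terms with values in $[0,1]$ are assigned at random to $m\le n$ machines, and that the ratio is averaged over the assignment. Then Theorem 6 still holds, with $1/m$ replaced by $m^{-1/3}$ and a larger constant $C$.*

Some assumption on the terms is therefore necessary for a constant ratio in a constant number of rounds.

Theorem 3 also extends the Balkanski–Singer round bound, for ratios above $1/2$, from value queries to queries of any kind.

**Corollary 10.** *Fix $\varepsilon>0$, and consider an algorithm with ratio $1/2+\varepsilon$ for $f_1+f_2$.*

*(a) If it makes polynomially many queries, each an arbitrary question about one $f_j$ with an answer of polynomial length, then it needs $\Omega(\log n/\log\log n)$ adaptive rounds. This includes demand queries.*

*(b) If it reads $f_1$ and then $f_2$ in each pass, and keeps $\mathrm{poly}(n)$ bits between reads, then it needs $\Omega(\log n/\log\log n)$ passes.*

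## 6. Conclusion

Distributing a submodular objective is harder than distributing its elements. For a fixed number of machines, every constant ratio between the trivial one and the greedy one takes $\Theta(\log n/\log\log n)$ rounds of polynomial communication. For many machines our bounds are not fully tight: the exponent of the best $r$-round factor lies between $\Omega(1/(r\log 2r))$ and $O(1/r)$. Smaller sharing systems would narrow this gap through Theorem 8.

## Appendix A. Proofs

We begin with Theorem 8, on which Theorems 3 and 6 rest.

### A.1 Proof of Theorem 8

We use two facts about submodular functions. The first is a version of the construction of Balcan and Harvey (2018), proved here in the form we need.

**Lemma 11.** *Let $N,\theta\ge1$ be integers. For each $\kappa$ in a finite index set, let $L_\kappa,H_\kappa$ be disjoint subsets of a finite set $Y$, with $|H_\kappa|=N$. Suppose that $|(L_\kappa\cup H_\kappa)\cap L_{\kappa'}|\le N/\theta^2$ for $\kappa\ne\kappa'$. Then there is a monotone submodular function $\psi$ on $Y$ with*
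$$0\le\psi(A)\le\min\{N,|A|\},\qquad \psi(L_\kappa)\le 2N/\theta,\qquad \psi(H_\kappa)=N.$$

*Proof.* For a set $J$ of indices, put $L(J)=\bigcup_{\kappa\in J}L_\kappa$. Define
$$\phi(A,J)=|A\cup L(J)|+\sum_{\kappa\in J}\Big(\frac{2N}\theta-|L_\kappa|\Big),\qquad \psi(A)=\min\Big\{N,\ \min_{|J|\le\theta}\phi(A,J)\Big\}.$$
We have $|L(J)|\ge\sum_{\kappa\in J}|L_\kappa|-\binom{|J|}2N/\theta^2$. Hence, for $|J|\le2\theta$,
$$\phi(A,J)\ge|A\setminus L(J)|+|J|N/\theta.\tag{1}$$
So $\psi$ is nonnegative, and it is clearly monotone. The choices $J=\emptyset$ and $J=\{\kappa\}$ give the upper bounds. Since $|H_\kappa\setminus L(J)|\ge N-|J|N/\theta^2$, inequality (1) gives $\psi(H_\kappa)=N$. It also shows that $\psi(A)\le\phi(A,J)$ for all $|J|\le2\theta$, because $\phi(A,J)\ge N$ when $\theta<|J|\le2\theta$.

It remains to prove $\psi(A)+\psi(A')\ge\psi(A\cup A')+\psi(A\cap A')$. If $\psi(A)$ or $\psi(A')$ equals $N$, this follows from monotonicity. Otherwise, let $J,J'$ attain the two minima. As a function of the pair $(A,J)$, $\phi$ is a coverage function plus a modular function. Therefore
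$$\phi(A,J)+\phi(A',J')\ge\phi(A\cup A',J\cup J')+\phi(A\cap A',J\cap J').$$
Since $|J\cup J'|\le2\theta$, the right side is at least $\psi(A\cup A')+\psi(A\cap A')$. ∎

The *multilinear extension* $\Psi(y)$, for $y\in[0,1]^Y$, is the expected value of $\psi$ on a random set that contains each $u$ independently with probability $y_u$. Its gradient is nonnegative and coordinatewise nonincreasing (Calinescu et al., 2011). The second fact is a standard composition rule, of the kind used for deep submodular functions (Dolhansky and Bilmes, 2016).

**Lemma 12.** *If each $y_u:2^V\to[0,1]$ is monotone submodular, then so is $S\mapsto\Psi(y(S))$.*

*Proof.* Let $S\subseteq S'$ and $e\notin S'$. Let $\Delta\ge\Delta'\ge0$ be the increments of $y$ when $e$ is added to $S$ and to $S'$. Since $y(S)\le y(S')$,
$$0\le\Psi(y(S')+\Delta')-\Psi(y(S'))\le\Psi(y(S)+\Delta')-\Psi(y(S))\le\Psi(y(S)+\Delta)-\Psi(y(S)).\qquad∎$$

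**The functions.** Set
$$R=r+1,\qquad N=d|X|,\qquad \theta=2ar,\qquad V=Z^R,\qquad k=N^R.$$
By (S1), $|O_p|=N$. If $n>|Z|^R$, we pad $V$ with elements that affect no function.

Machine $j$ receives tables $T_j^1,\dots,T_j^R$. The table $T_j^1$ has a single entry, and each later table has one entry for each value of $\mathrm{key}_j$. Every entry is a function $X\to\Sigma$.

Fix a machine $j$ and a map $h:\Sigma\to[a]$. A *cell* is a pair $c=(x,\sigma)\in X\times\Sigma$. Its letters are
$$Z_c=\{z:\mathrm{site}_j(z)=x,\ \mathrm{sym}_j(z)=\sigma\}.$$
A key $\kappa$ *occurs* in $c$ if some pointer $p$ has $\mathrm{key}_j(p)=\kappa$ and $\mathrm{sh}_j(p)(x)=\sigma$. In that case put $P_{c,\kappa}=O_p\cap Z_c$. By (S1) and (S3), this set has $d$ letters and does not depend on the choice of $p$.

For each level $i=R,\dots,1$, prefix $v\in Z^{i-1}$ and cell $c$, we define a function $g_{v,c}:2^V\to[0,1]$. At level $R$, let
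$$g_{v,c}(S)=\min\{1,\ |\{z\in Z_c:vz\in S\}|/d\}.$$

At level $i<R$, let $Y=Z_c\times X\times[a]$. For each key $\kappa$ occurring in $c$, let
$$H_\kappa=\big\{\big(z,x,h(T_j^{i+1}[\kappa](x))\big):z\in P_{c,\kappa},\ x\in X\big\},\qquad L_\kappa=(P_{c,\kappa}\times X\times[a])\setminus H_\kappa.$$
Then $|H_\kappa|=N$. By (S3), the sets $L_\kappa\cup H_\kappa$ of two different keys share at most $\delta d|X|a\le N/\theta^2$ points. Let $\psi$ be given by Lemma 11, and let $\Psi$ be its multilinear extension. Define
$$g_{v,c}(S)=\frac{\Psi(y(S))}N,\qquad\text{where}\quad y_{(z,x,b)}(S)=\min\Big\{1,\sum_{\sigma:\,h(\sigma)=b}g_{vz,(x,\sigma)}(S)\Big\}.$$

Finally, let
$$f_{j,h}=\frac1{|X|}\sum_{x\in X}g_{\emptyset,(x,T_j^1(x))},\qquad f_j=\mathbb E_h f_{j,h},$$
where $h$ is uniform over all maps $\Sigma\to[a]$.

Sums and truncations preserve monotone submodularity. By Lemma 12, $f_j$ is therefore monotone submodular, with values in $[0,1]$. It depends only on machine $j$'s tables. Also, $g_{v,c}(S)=0$ unless some word of $S$ begins with $v$ followed by a letter of $Z_c$.

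The values have $\mathrm{poly}(n)$ bits. Indeed, (S4) gives $a,\theta\le1/\delta\le|Z|$, so each of the $r$ layers is a multilinear polynomial in at most $|Z|^3$ variables, with coefficients in $\frac1{\theta N}\mathbb Z$.

Since $\Psi(y)\le\sum_uy_u$, we have $g_{v,c}\le\frac1N\sum_{z\in Z_c}\sum_{c'}g_{vz,c'}$. The sets $Z_c$ partition $Z$, so induction gives
$$f_{j,h}\le\frac1{|X|N^{i-1}}\sum_{v\in Z^{i-1}}\sum_c g_{v,c}\qquad(1\le i\le R).\tag{2}$$
Taking $i=R$ shows that $f_{j,h}(S)\le|S|/k$.

**The planted optimum.** Let $p=(p_1,\dots,p_R)$ be a sequence of pointers. We say that level $i$ of machine $j$ is *planted* if
$$T_j^i[\mathrm{key}_j(p_{i-1})]=\mathrm{sh}_j(p_i).$$
For $i=1$ this means $T_j^1=\mathrm{sh}_j(p_1)$. Put $O=O_{p_1}\times\dots\times O_{p_R}$, so that $|O|=k$.

**Lemma 13.** *If all levels of all machines are planted, then $f(O)=1$, and every $S$ with $|S|\le k$ satisfies*
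$$f(S)\le\frac{|S\cap O|}k+\frac Dm+\frac2a.$$

*Proof.* Fix $j$ and $h$. Call a pair $(v,c)$ at level $i$ *correct* if $v\in O_{p_1}\times\dots\times O_{p_{i-1}}$ and $c=(x,\mathrm{sh}_j(p_i)(x))$ for some $x$. There are $|X|N^{i-1}$ correct pairs at level $i$. For a correct pair with $i<R$, the key $\kappa=\mathrm{key}_j(p_i)$ occurs in $c$, and
$$P_{c,\kappa}=O_{p_i}\cap Z_c,\qquad T_j^{i+1}[\kappa]=\mathrm{sh}_j(p_{i+1}).\tag{3}$$

We claim that $g_{v,c}(O)=1$ for every correct pair. At level $R$ this is (S1). At level $i<R$, the claim for level $i+1$ and (3) show that $y(O)$ equals $1$ on $H_\kappa$. Hence $\Psi(y(O))=N$. The claim at level $1$ gives $f_{j,h}(O)=1$.

For the upper bound, let $W_i$ be the set of words $z_1\cdots z_R$ with $z_l\in O_{p_l}$ for all $l<i$ and
$$h(\mathrm{sym}_j(z_i))\ne h\big(\mathrm{sh}_j(p_i)(\mathrm{site}_j(z_i))\big).$$
The definition of $f_{j,h}$ gives $f_{j,h}(W_1)=0$.

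Now let $1\le i\le r$. At level $i$, we have $g_{v,c}(W_{i+1})=0$ unless $(v,c)$ is correct. If it is correct, then (3) shows that $y(W_{i+1})$ is supported on $L_\kappa$, so $g_{v,c}(W_{i+1})\le2/\theta$. By (2), $f_{j,h}(W_{i+1})\le2/\theta=1/(ar)$. Monotonicity and subadditivity now give
$$f_{j,h}(S)\le\frac1a+\frac{|S\setminus\bigcup_iW_i|}k.$$

Finally, take a word outside $O$, and let $i$ be its first position with $z_i\notin O_{p_i}$. The word avoids $W_i$ only if the two symbols above are equal, or are distinct and collide under $h$. By (S2), for uniform $j$ and $h$ this has probability at most $D/m+1/a$. Averaging over $j$ and $h$ proves the lemma. ∎

**The last pointer stays hidden.** For $\ell\in\{0,\dots,R\}^m$, define a distribution $\mu_\ell$ as follows.

1. Draw $p_1,\dots,p_R$ independently and uniformly.
2. Draw every table entry of machine $j$ independently, as the $j$-th share of a fresh uniform pointer.
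3. Plant levels $1,\dots,\ell_j$ of machine $j$ by overwriting the relevant entries.

Write $\langle t\rangle$ for the vector with all coordinates equal to $t$. Write $\langle t;j,u\rangle$ for that vector with coordinate $j$ changed to $u$.

Fix a deterministic protocol. Let $\Pi_t$ be the messages of its first $t$ rounds, and let $\Pi=\Pi_r$. Let $\mathrm{dist}_t(\ell,\ell')$ be the total variation distance between the laws of $(p,\Pi_t)$ under $\mu_\ell$ and $\mu_{\ell'}$. Put $\eta=\sqrt{rB/K}$.

The next lemma says that a machine cannot reveal later pointers without help from the others.

**Lemma 14.** *For $1\le t\le u\le R$, we have $\mathrm{dist}_r(\langle t-1;j,u\rangle,\langle t-1;j,t\rangle)\le\eta$.*

*Proof.* Overwriting an entry with the share of a pointer that is used nowhere else does not change the law of the tables. Applying this at levels $u,u-1,\dots$ gives the following fact.

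(∗) For $t\le i\le u$, the joint law of $p_{\le i}$ and all the tables is the same under $\langle t-1;j,u\rangle$ and $\langle t-1;j,i\rangle$.

Under $\langle t-1;j,t\rangle$, the pointers $p_{>t}$ are independent of $(p_{\le t},\Pi)$. By (∗), the Kullback–Leibler divergence of the first law in the lemma from the second is therefore
$$I(p_{>t};\Pi\mid p_{\le t})=\sum_{i=t+1}^{u}I(p_i;\Pi\mid p_{<i}),$$
computed under $\langle t-1;j,u\rangle$.

Fix $i$ in this sum. By (∗), we may compute its term under $\langle t-1;j,i\rangle$. There $p_i$ affects the tables only through one entry, so the term equals
$$I\big(T_j^i[\mathrm{key}_j(p_{i-1})];\Pi\mid p_{<i}\big).$$
By (∗) again, we may compute this quantity under $\langle t-1;j,i-1\rangle$.

Let $G=(p_{<i-1},\mathrm{sh}_j(p_{i-1}))$. Since $i-1\ge t$, no other machine's tables depend on $p_{i-1}$. Thus, given $G$, the pointer $p_{i-1}$ is independent of all tables, and the entries of $T_j^i$ are mutually independent. By (S4), the term is at most
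$$\frac1K\sum_\kappa I(T_j^i[\kappa];\Pi\mid G)\le\frac1K I(T_j^i;\Pi\mid G)\le\frac BK.$$
There are at most $r$ terms, and Pinsker's inequality completes the proof. ∎

**Lemma 15.** *For $0\le t\le r$, let $\epsilon_t$ be the maximum of $\mathrm{dist}_t(\ell,\ell')$ over $\ell,\ell'\ge\langle t\rangle$. Then $\epsilon_t\le(5m)^t\eta$.*

*Proof.* Clearly $\epsilon_0=0$, so let $t\ge1$. Given $p$, the machines' inputs are independent. The inputs that produce a given partial transcript $\pi$ form a product set. Hence
$$\mu_\ell(p,\pi)=\Pr(p)\prod_j\alpha_j(p,\pi,\ell_j)$$
for suitable nonnegative functions $\alpha_j$. Moreover, given $(p,\pi)$ the inputs remain independent, and the law of machine $j$'s input depends on $\ell$ only through $\ell_j$.

Let $\ell\ge\langle t\rangle$. On the support of $\mu_{\langle t\rangle}$, put $\rho_j=\alpha_j(p,\Pi_t,\ell_j)/\alpha_j(p,\Pi_t,t)$. Taking expectations under $\mu_{\langle t\rangle}$,
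$$\mathrm{dist}_t(\ell,\langle t\rangle)=\mathbb E\Big(1-\prod_j\rho_j\Big)_+\le\sum_j\mathbb E(1-\rho_j)_+=\sum_j\mathrm{dist}_t(\langle t;j,\ell_j\rangle,\langle t\rangle).\tag{4}$$

Fix $j$, and let $M$ be its message in round $t$. Given $(p,\Pi_{t-1},M)$, the other messages of round $t$ have the same law under $\langle t;j,\ell_j\rangle$ and $\langle t\rangle$. So it suffices to compare the laws of $(p,\Pi_{t-1},M)$. We do so along the chain
$$\langle t;j,\ell_j\rangle\ \to\ \langle t-1;j,\ell_j\rangle\ \to\ \langle t-1;j,t\rangle\ \to\ \langle t\rangle.$$
The first and last steps leave coordinate $j$ unchanged, and so preserve the law of $M$ given $(p,\Pi_{t-1})$. Each therefore costs at most $\epsilon_{t-1}$. The middle step costs at most $\eta$, by Lemma 14.

By (4) and the triangle inequality, $\epsilon_t\le2m(2\epsilon_{t-1}+\eta)$. Since $\epsilon_0=0$, the bound follows by induction. ∎

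**Completing the proof.** Draw the input from $\mu_{\langle R\rangle}$. Then $\mathrm{OPT}=1$ by Lemma 13. By averaging over the random string, it suffices to bound $\mathbb Ef(S)$ for a deterministic protocol.

Under $\mu_{\langle r\rangle}$, the pointer $p_R$ is independent of the output $S$, so (S4) gives $\mathbb E|S\cap O|/k\le\delta$. By Lemma 15, under $\mu_{\langle R\rangle}$ we have
$$\mathbb E|S\cap O|/k\le\delta+(5m)^r\eta\le2/a.$$
Lemma 13 now gives $\mathbb Ef(S)\le D/m+4/a$. ∎

### A.2 Proof of Theorem 3

**Lemma 16.** *For every prime $q$ and integer $1\le w\le q$, there is an $(m,1,w/q,q^w)$-sharing system with $|Z|=q^{2m}$.*

*Proof.* A letter is a tuple $z=((u_1,v_1),\dots,(u_m,v_m))\in(\mathbb F_q^2)^m$. A pointer is a tuple $p=(\gamma_1,\dots,\gamma_m)$ of univariate polynomials of degree less than $w$. Set
$$O_p=\{z:v_l=\gamma_l(u_l)\text{ for all }l\},$$
$$\mathrm{site}_j(z)=(u_l)_{l\ne j},\qquad \mathrm{sym}_j(z)=(v_l)_{l\ne j},\qquad \mathrm{key}_j(p)=\gamma_j.$$

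Each trace is a copy of the graph of $\gamma_j$, so (S1) holds with $d=q$. Two distinct graphs share fewer than $w$ points, which gives (S3). If $v_l\ne\gamma_l(u_l)$, then $z$ contradicts the share of every machine other than $l$, which gives (S2). Finally, $\Pr[z\in O_p]=q^{-m}$, and $\gamma_j$ is independent of $\mathrm{sh}_j(p)$. This gives (S4). ∎

Suppose that the inequality in Theorem 3 fails. Put
$$a=\lceil4/\varepsilon\rceil\le5/\varepsilon,\qquad w_0=2r+1+\lceil\log B\rceil\le5r\log B.$$
Choose a prime $q$ between $4ma^3r^2w_0$ and twice that number. Then $q\le5000\,mr^3\varepsilon^{-3}\log B$, so $q^{2m(r+1)}\le n$.

Apply Lemma 16 with $w=2r+1+\lceil\log_qB\rceil\le w_0$. We have $w/q\le1/(4a^3r^2)$. Since $q\ge5m$ and $q\ge a^2r$, we also have $q^w\ge(5m)^{2r}a^2rB$. By Theorem 8, the ratio is at most $1/m+4/a\le1/m+\varepsilon$, a contradiction. ∎

Each table has at most $q^w\le q^{2r+2}B\le nB$ entries. This justifies the remark on input size in Section 4.1.

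### A.3 Proof of Theorem 4

By submodularity, each element appended by Algorithm 1 has marginal value at least $\tau$ with respect to $S$ and the earlier elements of $A$.

**Lemma 17.** *Let $u\ge1$ be an integer and $0<\nu<1$. Suppose that $\lambda=u/(\nu st)<n^{-2/t}/4$. Then, with probability at least $1-\nu$, either $|A|\ge u$ or*
$$\mathrm{OPT}-f(S\cup A)\le(k+2s)\tau.$$

*Proof.* Let $\beta_i$ be the fraction of the weight that is not penalized in round $i$. Reveal the draws one at a time. By submodularity, each draw of round $i$ is appended with conditional probability at least $\beta_i$.

Sum these conditional probabilities over all draws made while fewer than $u$ elements have been appended. The sum has expectation at most $u$. By Markov's inequality, with probability at least $1-\nu$, either $|A|\ge u$ or $\sum_i\beta_i\le u/(\nu s)=\lambda t$.

Assume the latter. By the AM–GM inequality, the final total weight is at most
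$$n\prod_i(\beta_i+\lambda)\le n(2\lambda)^t<\lambda^{t/2}.$$
So every element is penalized in more than $t/2$ rounds.

Let $S'=S\cup A$, with $A$ the final list, and let $U^i$ be the set $U_s$ of round $i$. Each draw either lies in $S'$ or had marginal value below $\tau$. Hence $f(U^i\mid S')\le s\tau$.

Let $O=\{o_1,o_2,\dots\}$ be an optimal set, and put
$$b_l=f(o_l\mid S'\cup o_{<l}),\qquad \Delta_{l,i}=b_l-f(o_l\mid S'\cup U^i\cup o_{<l})\ge0.$$
For each round $i$,
$$\sum_l\Delta_{l,i}=f(U^i\mid S')-f(U^i\mid S'\cup O)\le s\tau.$$
If round $i$ penalizes $o_l$, then $\Delta_{l,i}\ge b_l-\tau$. Summing over all rounds gives $\frac t2\sum_l(b_l-\tau)_+\le ts\tau$. Therefore $\mathrm{OPT}-f(S')\le\sum_lb_l\le(k+2s)\tau$. ∎

In both parts of the theorem, a first round finds $M=\max_ef(\{e\})$, which we may assume is positive. Since $M\le\mathrm{OPT}\le kM$, we can try a geometric sequence of guesses $v$ for $\mathrm{OPT}$ in parallel. A last round evaluates the resulting sets, and the best is returned.

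*Part (a).* Assume $\varepsilon<1$, and let $\gamma=\varepsilon/4$. If $k\le1/\gamma$, run the greedy algorithm. Otherwise, consider a guess with $(1-\gamma)\mathrm{OPT}\le v\le\mathrm{OPT}$. Set
$$I=\lceil2/\gamma\rceil,\qquad s=\lfloor\gamma k\rfloor,\qquad u=k,\qquad \nu=\gamma/(I+1).$$
Then $\lambda=O_\varepsilon(1/t)$, so Lemma 17 applies for some $t=O_\varepsilon(\log n/\log\log n)$.

Start with $S=\emptyset$. For $i=0,\dots,I$, run Algorithm 1 with threshold $\tau_i=(1-\gamma)^iv/k$, and append its output to $S$. Return the first $k$ elements of $S$, or all of $S$ if it is shorter. With probability at least $1-\gamma$, the conclusion of Lemma 17 holds in every call. Assume that it does.

Consider one of the first $k$ elements, and let $S^-$ be the set of its predecessors. Its marginal value is at least
$$\frac{1-\gamma}{(1+2\gamma)k}\,(\mathrm{OPT}-f(S^-)).$$
For call $0$ this follows from the choice of $v$. For a later call it follows from Lemma 17 applied to the previous call.

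If $k$ elements are returned, their value is therefore at least $(1-e^{-(1-3\gamma)})\mathrm{OPT}\ge(1-1/e-3\gamma)\mathrm{OPT}$. If fewer are returned, the last call gives $\mathrm{OPT}-f(S)\le(1+2\gamma)e^{-2}\mathrm{OPT}\le\mathrm{OPT}/e$. So the ratio is at least $1-1/e-4\gamma$.

*Part (b).* Let $\alpha=\max\{1,17n^{2/t}/t\}$. If $k\le\alpha$, return the best singleton. Otherwise, consider a guess with $\mathrm{OPT}/2\le v\le\mathrm{OPT}$. Run Algorithm 1 once, with
$$S=\emptyset,\qquad \tau=v/(6k),\qquad s=k,\qquad u=\lceil k/\alpha\rceil,\qquad \nu=1/2.$$
Here $\lambda\le4/(\alpha t)<n^{-2/t}/4$. With probability at least $1/2$, either the first $u\le k$ elements of $A$ have value at least $\mathrm{OPT}/(12\alpha)$, or $|A|<u$ and $f(A)\ge\mathrm{OPT}/2$. The ratio is at least $1/(24\alpha)$. ∎

### A.4 Proof of Theorem 6

We build a sharing system from the encoding of a polynomial by its restrictions to lines, familiar from low-degree testing (Rubinfeld and Sudan, 1996).

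**Lemma 18.** *For every $D\ge1$ and prime $q>\max\{m,D\}$, there is an $(m,D,D/q,q^{2^{D-1}})$-sharing system with $|Z|=q^{3D+1}$.*

*Proof.* Identify the machines with distinct elements of $\mathbb F_q$. A pointer is a polynomial $p(u,v_1,\dots,v_D)$ of total degree at most $D$. A letter is a triple $z=(y,y',\varphi)$, where $y,y'\in\mathbb F_q^D$ and $\varphi$ is a univariate polynomial of degree at most $D$. Set
$$O_p=\{z:\varphi(u)\equiv p(u,y+uy')\},$$
$$\mathrm{site}_j(z)=y+jy',\qquad \mathrm{sym}_j(z)=\varphi(j),\qquad \mathrm{key}_j(p)=p.$$

The trace at site $x$ has one letter for each $y'$, and its symbol is $p(j,x)$. So (S1) holds with $d=q^D$. Distinct univariate polynomials of degree at most $D$ agree at no more than $D$ points, which gives (S2).

For (S3), let $p\ne p'$, and write $(p-p')(u,x+v)=\sum_\omega c_\omega(u)v^\omega$. Substituting $v=(u-j)y'$ gives
$$\sum_\omega c_\omega(u)(u-j)^{|\omega|}(y')^\omega,$$
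which is a nonzero polynomial in $(u,y')$. The coefficient of some power of $u$ is thus a nonzero polynomial in $y'$ of degree at most $D$. It vanishes at each $y'$ where the two traces have the same letter. By the Schwartz–Zippel lemma, this happens for at most a $D/q$ fraction of all $y'$.

For (S4), the value $p(0,y)$ is uniform, so $\Pr[z\in O_p]\le1/q$. Adding $(u-j)$ times any multilinear polynomial in $v_1,\dots,v_{D-1}$ to $p$ leaves $\mathrm{sh}_j(p)$ unchanged. So at least $q^{2^{D-1}}$ pointers have each possible share. ∎

Let $D$ be the least positive integer with
$$2^{D-1}\ge2r+1+2c_0(3D+1)(r+1).$$
Then $D=O(\log2r)$, where constants may depend on $c_0$. Put
$$E=(3D+1)(r+1),\qquad Q=n^{1/E},\qquad a=\big\lfloor(Q/(10Dr^2))^{1/3}\big\rfloor.$$
If $a<2$, then $rQ^{-1/3}=\Omega(1)$, and the claimed bound exceeds $1$ for large $C$.

Otherwise, choose a prime $q\in[Q/2,Q]$, and let $m'=\min\{m,a\}$. Give the zero function to all but $m'$ machines. The messages of those machines can be computed by everyone, so we obtain a protocol on $m'$ machines with the same ratio.

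We have $q\ge5Da^3r^2$ and $B\le n^{c_0}\le q^{2c_0E}$. Hence the system of Lemma 18 for $m'$ machines satisfies
$$\delta\le\frac1{4a^3r^2},\qquad K\ge q^{2r+1}B\ge(5m')^{2r}a^2rB,\qquad |Z|^{r+1}=q^E\le n.$$
By Theorem 8, the ratio is at most $D/m'+4/a\le5D(1/m+1/a)$. Since $1/a=O(r\,n^{-1/(3E)})$ and $E=O(r\log2r)$, the theorem follows. ∎

### A.5 Proofs of Corollaries 9 and 10

For Corollary 9, take an input for $m'=\lfloor m^{1/3}\rfloor$ parties with values in $[0,1]$, as in Appendix A.1. Add $n-m'$ zero terms. The $m'$ original terms land on distinct machines, except with probability at most $m'^2/m\le m^{-1/3}$.

The parties use shared randomness to sample an assignment conditioned on this event, and then simulate the given protocol. The ratio decreases by at most $m^{-1/3}$. Theorem 6 for $m'$ machines gives the result.

For Corollary 10(a), both machines simulate the algorithm, and in each round each broadcasts the answers to the queries about its own function. For (b), they exchange the memory contents, using two rounds per pass, and broadcast the output. In both cases Theorem 3 applies with $m=2$ and $\varepsilon/2$. ∎

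## References

N. Alon, N. Nisan, R. Raz and O. Weinstein. Welfare maximization with limited interaction. *FOCS*, 2015.

S. Assadi. Combinatorial auctions do need modest interaction. *EC*, 2017.

S. Assadi and S. Khanna. Tight bounds on the round complexity of the distributed maximum coverage problem. *SODA*, 2018.

A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

M.-F. Balcan and N. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM Journal on Computing*, 2018.

E. Balkanski, A. Rubinstein and Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. *SODA*, 2019a.

E. Balkanski, A. Rubinstein and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019b.

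E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

R. Barbosa, A. Ene, H. Nguyen and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. *ICML*, 2015.

R. Barbosa, A. Ene, H. Nguyen and J. Ward. A new framework for distributed submodular maximization. *FOCS*, 2016.

G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

S. Dobzinski, N. Nisan and S. Oren. Economic efficiency requires interaction. *STOC*, 2014.

S. Dobzinski and J. Vondrák. Communication complexity of combinatorial auctions with submodular valuations. *SODA*, 2013.

B. Dolhansky and J. Bilmes. Deep submodular functions: Definitions and learning. *NIPS*, 2016.

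A. Ene and H. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. *SODA*, 2019.

M. Feldman, A. Norouzi-Fard, O. Svensson and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *STOC*, 2020.

R. Kumar, B. Moseley, S. Vassilitskii and A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.

V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. *STOC*, 2015.

B. Mirzasoleiman, A. Karbasi, R. Sarkar and A. Krause. Distributed submodular maximization. *Journal of Machine Learning Research*, 2016. arXiv:1411.0541.

G. Nemhauser, L. Wolsey and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

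A. Rafiey. Decomposable submodular maximization in federated setting. *ICML*, 2024.

R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 1996.

D. A. Tran, D. Truong and D. Le. DeFSM: Robust and efficient decentralization of federated submodular maximization. arXiv:2611.11866, 2026.
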